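# Second-Order Capacity of Batched Codes for Line Networks of Channels with Positive Dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gap between the min-cut and the capacity of batched codes on a line network of $L\ge2$ links with inner blocklength $N$. Suppose that every link is the same discrete memoryless channel, with capacity $C$ and dispersion $V>0$, and that a batch can hold at least $NC$ nats. We show that the capacity of batched codes is
$$C-(1+o(1))\sqrt{V\ln(NL^2)/N}$$
whenever $N\to\infty$ and $\ln L=o(N)$. When $L$ is at most polynomial in $N$, the formula is accurate up to an additive $o(N^{-1/2})$. The converse allows arbitrary recoding and any buffer size, and decode-and-forward meets it. For links that differ but satisfy a common regularity condition, we give upper and lower bounds. They agree up to $o(N^{-1/2})$ when $L$ is at most polynomial in $N$ and each channel occurs at least twice.

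## I. Introduction

A relay that processes only $N$ symbols at a time may have to discard information that the destination needs. This paper asks how much rate is lost in this way along a chain of relays.

We consider a line network of $L$ discrete memoryless channels (DMCs) with finite alphabets, operated by a *batched code*. An outer code of unrestricted length produces batches of $M$ symbols. Each batch occupies $N$ uses of every link, and the intermediate nodes recode each batch separately. The best achievable rate is denoted by $C_L(M,N)$.

Several facts about this rate are known. For identical links, Niesen, Fragouli and Tuninetti [1] showed that with $N$ fixed, the capacity tends, as $L$ grows, to the best zero-error rate of blocklength $N$. They also showed that $N=O(\ln L)$ suffices for any fixed rate below the link capacity, and that logarithmic growth is necessary for a range of rates. For links whose zero-error capacity is zero in a uniform sense, the main theorem of Yang and Wang [2] gives three upper bounds:

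1. exponential decay in $L$ when $N=O(1)$;
2. $O(1/\ln L)$ when $M=O(1)$ and $N=\Theta(\ln L)$;
3. $O(1)$ when $M,N=\Omega(\ln L)$.

Wang, Yang, Dong and Zhang [3] extended these results and gave schemes of matching order. Only the third case permits a non-vanishing rate. For large batches and $N/\ln L\to\infty$, the bounds of [2], [3] do not improve on the min-cut.

We replace the third bound by the exact second-order term. For $L\ge2$ identical links with capacity $C$ and dispersion $V>0$, and batches that hold at least $NC$ nats, Theorem 8 gives
$$C_L(M,N)=C-\sqrt{\frac{V\Lambda}{N}}\left(1+O\!\left(\frac{\ln\Lambda}{\Lambda}+\Big(\frac{\Lambda}{N}\Big)^{1/8}\right)\right),\qquad \Lambda=\ln(NL^2).$$
Table I lists some special cases. It follows that the least inner blocklength achieving rate $C-\epsilon$ is $(2V+o(1))\,\epsilon^{-2}\ln(L/\epsilon)$ as $\epsilon\to0$, uniformly in $L\ge2$. No assumption on the zero-error capacity is needed. The first two bounds of [2] are already tight in order, and we do not sharpen them.

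**Table I.** Capacity of batched codes as $N\to\infty$, for identical links with $V>0$ and batches that hold at least $NC$ nats.

| network length | $C_L(M,N)$ |
|---|---|
| fixed $L\ge2$ | $C-\sqrt{V\ln N/N}+o(N^{-1/2})$ |
| $L=\lceil N^d\rceil$, $d>0$ fixed | $C-\sqrt{(2d+1)V\ln N/N}+o(N^{-1/2})$ |
| $L\ge 2$, $\ln L=o(N)$ | $C-(1+o(1))\sqrt{V\ln(NL^2)/N}$ |
| $N=\lceil\alpha\ln L\rceil$, $\alpha>0$ fixed | $C-\sqrt{2V/\alpha}+O(\alpha^{-5/8})+o(1)$ |

Achievability follows from standard point-to-point theory: channel dispersion [4], [5] and moderate deviations [6], [7]. A backoff of about $\sqrt{V\ln N/N}$ also appears in the achievability bound of Chung, Guha and Zheng [8] for concatenated codes with a hard-decision inner decoder.

Our contribution is the converse. Point-to-point converses do not give it, because a relay need not decode and the inner code need not have a small error probability.

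As in [2], we use an event that describes a bad noise realization on at least one link. Our event says that all inputs near the transmitted word, taken together, explain the received word poorly. We show that this event cannot be too rare at rates close to capacity. We then show that when it occurs, a later link of about the same capacity forces a large loss of information.

Two of the tools have familiar origins. Smoothing a channel and applying concentration is in the spirit of the blowing-up method [9] and its refinement [10], which has been used for relay channels in [11]. Comparing two independent samples from a posterior is the replica device of statistical physics.

Section II gives the model. Section III proves the converse for links that may all be different. Section IV proves achievability and evaluates the bounds.

## II. Line Networks and Batched Codes

Logarithms are natural. We write $P$ for the probability mass functions of the random variables under discussion, and $\iota(U;Y)=\ln\frac{P(U,Y)}{P(U)P(Y)}$ for the information density.

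### A. Network and Recoding

For $\ell=1,\dots,L$, link $\ell$ is a DMC $Q_\ell$, and $L\ge2$ throughout. A batch is a random variable $X\in\mathcal A^M$, where $\mathcal A$ is a finite alphabet. Let $U_\ell$ and $Y_\ell$ be the length-$N$ input and output of link $\ell$ for this batch. They form a Markov chain
$$X\to U_1\to Y_1\to U_2\to\cdots\to U_L\to Y_L .$$
The transition from $U_\ell$ to $Y_\ell$ is $Q_\ell^{\otimes N}$. The other transitions are arbitrary and form the recoding scheme. Following [2], the capacity of batched codes is
$$C_L(M,N)=\frac1N\max I(X;Y_L),$$
where the maximum is over the law of $X$ and the recoding scheme.

We impose no buffer constraint, so our upper bounds hold for every buffer size. Put $\rho=M\ln|\mathcal A|/N$. Clearly $C_L(M,N)\le\rho$.

### B. Regular Channels

We delete duplicate rows and unreachable outputs from each channel. This does not change $C_L(M,N)$.

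For a channel $Q$ with capacity $C(Q)$, let $q$ be its unique capacity-achieving output distribution, and put $j(x,y)=\ln\frac{Q(y|x)}{q(y)}$. Let $D_x$ and $v(x)$ be the mean and variance of $j(x,Y)$ for $Y\sim Q(\cdot|x)$. It is standard that $D_x\le C(Q)$ for all $x$, and that every input distribution $p$ satisfies
$$C(Q)-I(p,Q)=\sum_xp(x)\,(C(Q)-D_x)+D(pQ\|q).\tag{1}$$
Put $v(p)=\sum_xp(x)v(x)$. The *dispersion* $V(Q)$ is the minimum of $v(p)$ over capacity-achieving $p$.

For $b\ge2$, call $Q$ *$b$-regular* if the following conditions hold.

- **(R1)** Each alphabet has at most $b$ letters, each nonzero entry of $Q$ is at least $1/b$, and $\sum_y\sqrt{Q(y|x)Q(y|x')}\le e^{-1/b}$ for $x\ne x'$.
- **(R2)** $V(Q)\ge1/b$, and $v(p)\ge V(Q)-b\sqrt{C(Q)-I(p,Q)}$ for all $p$.

Beyond positive dispersion, these conditions serve only to make constants uniform over the links. This follows from the next lemma, a form of the quadratic decay property used in [4], [5].

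**Lemma 1.** *Every DMC with $V(Q)>0$ is $b$-regular for some $b$.*

*Proof.* Only the last inequality of (R2) needs an argument. By (1), the capacity-achieving distributions form the polyhedron of distributions $p$ with $pQ=q$ and with $p(x)=0$ whenever $D_x<C(Q)$. By (1) and Pinsker's inequality, any distribution $p$ violates these equations by $O(\sqrt{C(Q)-I(p,Q)})$.

Hoffman's theorem [12] states that the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining constraints. Since $v$ is linear, the inequality follows. ∎

One value of $b$ therefore covers any finite set of such channels. One value also covers all binary symmetric channels with crossover probability in a compact subset of $(0,1/2)$, since for them $v(p)=V(Q)$ for every $p$.

Let $Q$ be $b$-regular and put $J=4b\ln b$. We have
$$Q(y|x)\ln(1/q(y))\le D_x+H(Q(\cdot|x))\le2\ln b .$$
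Hence $|j(x,y)|\le J/2$ whenever $Q(y|x)>0$, and $v(x)\le J^2/4$.

### C. Parameters and Tail Estimates

Define
$$\Lambda=\ln(NL^2),\qquad \kappa=\Lambda/N,\qquad \eta=\max\{1/\Lambda,\ \kappa^{1/8}\},$$
$$\tau=\sqrt{N\Lambda},\qquad h=\eta\tau,\qquad \zeta=e^{-2\Lambda}.$$
Here $\tau$ is the scale of the loss per batch, and $h$ is the precision of our estimates. The definitions give $\Lambda>1$ and
$$\sqrt\kappa\le\eta^4,\qquad \Lambda\le\eta^3h,\qquad h\ge\sqrt{N/\Lambda},\qquad L\zeta\le\frac1{\Lambda\sqrt N}.\tag{2}$$

The letter $K$ denotes a positive constant that depends only on $b$ and may change between occurrences. Unless stated otherwise, implied constants also depend only on $b$. In Lemmas 2 and 3 we assume $\eta\le\eta_0$, where $\eta_0=\eta_0(b)>0$ is sufficiently small. Then $\Lambda$ is large and $\kappa$ is small.

We repeatedly use a consequence of Markov's inequality: if $\Gamma\ge0$ and $\mathbb E\Gamma\le1$, then
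$$\Pr\{\ln\Gamma>t\}\le e^{-t}\qquad\text{and}\qquad\mathbb E(\ln\Gamma)^+\le1.\tag{3}$$

For the input $U$ and output $Y$ of $N$ uses of a $b$-regular channel $Q$, put
$$S=\sum_{i=1}^Nj(U[i],Y[i]),\qquad\text{so that}\qquad \iota(U;Y)=S+\ln\frac{q^{\otimes N}(Y)}{P(Y)}.\tag{4}$$
Given $U$, the summands of $S$ are independent and $\mathbb E[S|U]\le NC(Q)$. Hoeffding's inequality gives, for either sign,
$$\Pr\{\pm(S-\mathbb E[S|U])\ge J\tau\}\le\zeta.\tag{5}$$

We also need a classical estimate of Cramér type.

**Lemma 2.** *Let $\eta\le\eta_0$. Let $\xi_1,\dots,\xi_N$ be independent and centered, with $|\xi_i|\le J$ and total variance $Nv$, where $v\ge1/(2b)$. For $0\le t\le(J+1)\tau$,*
$$\frac1{K\sqrt\Lambda}\exp\Big(-\frac{(1+K\sqrt\kappa)t^2}{2Nv}\Big)\le\Pr\Big\{\sum_i\xi_i\ge t\Big\}\le\exp\Big(-\frac{(1-K\sqrt\kappa)t^2}{2Nv}\Big).$$

*Proof.* Let $\psi(\theta)=\sum_i\ln\mathbb Ee^{\theta\xi_i}$. Then $\psi(0)=\psi'(0)=0$, $\psi''(0)=Nv$ and $|\psi'''|\le KN$. Since $t/N=O(\sqrt\kappa)$ is small, the equation $\psi'(\theta)=t$ has a nonnegative solution $\theta=t/(Nv)+O(t^2/N^2)$. For this $\theta$,
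$$\theta t-\psi(\theta)=(1+O(\sqrt\kappa))\frac{t^2}{2Nv}.$$
The upper bound is now Chernoff's inequality.

For the lower bound, tilt each $\xi_i$ by $e^{\theta\xi_i}$. The tilted sum has mean $t$ and variance $\Theta(N)$. Put $w=\kappa^{-1/2}$. Then $w$ is large, $w/\sqrt N=\Lambda^{-1/2}\le1$ and $\theta w=O(1)$. By the Berry–Esseen theorem, the tilted probability that the sum lies in $(t,t+w]$ is
$$\Theta(w/\sqrt N)+O(1/\sqrt N)\ge\frac1{K\sqrt\Lambda}.$$
Undoing the tilt multiplies this probability by at least $e^{\psi(\theta)-\theta t-\theta w}$. ∎

## III. Converse for General Channels

Put
$$\lambda=\ln(1/\kappa),\qquad r=\eta^2N/\lambda^2,$$
and let $d$ denote Hamming distance. For a link $Q$ with input $U$ and output $Y$, define
$$\mu(u,y)=\sum_{u':\,d(u,u')\le r}P(u')\,Q^{\otimes N}(y|u').$$
The *ambiguity event* of the link is
$$E=\{\mu(U,Y)\le\zeta^2q^{\otimes N}(Y)\}.\tag{6}$$
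It is defined for every input law and does not refer to a decoder.

### A. Ambiguity on a Single Link

We first show that near capacity, ambiguity is about as likely as a decoding error in a good code, or more likely.

**Lemma 3.** *There is a constant $K_0=K_0(b)$ for which the following holds when $\eta\le\eta_0$. Let $U,Y$ be the input and output of $N$ uses of a $b$-regular channel with capacity $C$ and dispersion $V$. Suppose that $I(U;Y)\ge NC-\delta$, where $0\le\delta\le J\tau$. Then there is a set $T$ of input words with $\Pr\{U\in T\}\ge\eta/K_0$ and*
$$\Pr\{E\mid U=u\}\ge\frac1\Lambda\exp\Big(-\frac{(\delta+K_0h)^2}{2NV}\Big)\qquad\text{for all }u\in T.$$

*Proof.* Let $\tilde Q(y|x)=\max\{Q(y|x),\kappa\}$. Since $\kappa\le1/b$, this changes only the zero entries of $Q$. For $u$ with $P(u)>0$, define
$$f_u(y)=\ln\sum_{u':\,d(u,u')\le r}P(u')\frac{\tilde Q^{\otimes N}(y|u')}{\tilde Q^{\otimes N}(y|u)},\qquad g(u)=-\mathbb E[f_u(Y)\mid U=u].$$
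Almost surely $\tilde Q^{\otimes N}(Y|U)=Q^{\otimes N}(Y|U)$, and hence
$$\mu(U,Y)\le e^{f_U(Y)+S}\,q^{\otimes N}(Y).\tag{7}$$

*Step 1: $f_u$ has a short upper tail.* We use the following inequality [13, Theorem 6.7]. Let $f$ be a function of independent variables, and let $f_i$ be its infimum over the $i$th variable with the others fixed. If $\sum_i(f-f_i)^2\le\nu$ everywhere, then $\Pr\{f>\mathbb Ef+t\}\le e^{-t^2/(2\nu)}$ for $t>0$.

Fix $u$ and $y$. Let $\pi$ be the distribution on words $u'$ that is proportional to the summands defining $f_u(y)$. Put $\alpha_i=\pi\{u'[i]\ne u[i]\}$. Then $\sum_i\alpha_i^2\le\sum_i\alpha_i\le r$.

Now change only $y[i]$. A summand with $u'[i]=u[i]$ is unchanged. Any other summand is multiplied by at least $e^{-2\lambda}$, because $\kappa\le\tilde Q\le1$. By Jensen's inequality, $f_u$ decreases by at most $2\lambda\alpha_i$.

We may therefore take $\nu=4\lambda^2r=4\eta^2N$. For every $k>0$, this gives
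$$\Pr\{f_u(Y)>-g(u)+kh\mid U=u\}\le e^{-k^2\Lambda/8}.\tag{8}$$

*Step 2: $g(U)$ is large with probability $\Omega(\eta)$.* Let $\tilde P(y)=\sum_{u'}P(u')\tilde Q^{\otimes N}(y|u')$. Then $\tilde P(y)\ge P(y)$ and $\sum_y\tilde P(y)\le(1+b\kappa)^N\le e^{b\Lambda}$. Extending the sum in $f_U$ to all words gives
$$f_U(Y)\le-S+\ln\frac{\tilde P(Y)}{q^{\otimes N}(Y)}.$$
Since $NC-\mathbb E[S|U]\ge0$, it follows that
$$\mathbb E(NC-g(U))^+\le NC-\mathbb ES+\mathbb E\Big(\ln\frac{\tilde P(Y)}{q^{\otimes N}(Y)}\Big)^+ .$$
On the support of $Y$,
$$\Big(\ln\frac{\tilde P}{q^{\otimes N}}\Big)^+\le\ln\frac{\tilde P}{P}+\ln\frac{P}{q^{\otimes N}}+\Big(\ln\frac{q^{\otimes N}}{P}\Big)^+ .$$
The first term on the right has mean at most $b\Lambda$, by Jensen's inequality. The second has mean $\mathbb ES-I(U;Y)$, by (4). The third has mean at most $1$, by (3). Using (2), we obtain
$$\mathbb E(NC-g(U))^+\le\delta+b\Lambda+1\le\delta+h.$$
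Markov's inequality then gives
$$\Pr\{g(U)\ge NC-\delta-2h\}\ge\frac{h}{\delta+2h}\ge\frac{\eta}{J+2}.\tag{9}$$

*Step 3: the conditional variance of $S$ is rarely small.* Let $p_U$ be the type of $U$. Conditioning on the type, and using memorylessness and the concavity of $I(\cdot,Q)$, we get
$$I(U;Y)\le b\ln(N+1)+N\,\mathbb E\,I(p_U,Q).$$
Hence $\mathbb E[C-I(p_U,Q)]\le(\delta+b\Lambda)/N\le(J+1)\eta^4$. By Markov's inequality, $C-I(p_U,Q)\le\eta^2$ except with probability at most $(J+1)\eta^2$. Whenever this holds, (R2) gives $v(p_U)\ge V-b\eta$.

Define
$$T=\{u:\ P(u)>0,\ \ g(u)\ge NC-\delta-2h,\ \ v(p_u)\ge V-b\eta\}.$$
By (9) and the smallness of $\eta$, we have $\Pr\{U\in T\}\ge\eta/(2J+4)$.

*Step 4: a low value of $S$ causes ambiguity.* Fix $u\in T$ and condition on $U=u$. Choose $k>0$ with $k^2/8=b(J+1)^2+1$, and put $t=\delta+(k+3)h$. For small $\eta$ we have $t\le(J+1)\tau$.

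Suppose that $f_u(Y)\le-g(u)+kh$ and $S\le\mathbb E[S|U=u]-t$. Then $f_u(Y)+S\le-h\le-4\Lambda$, so $E$ occurs by (7).

The variance of $S$ is $Nv(p_u)\ge NV(1-b^2\eta)$. Apply Lemma 2 to the negatives of the centered summands of $S$, and subtract (8). This gives
$$\Pr\{E\mid U=u\}\ge\frac{e^{-z}}{K\sqrt\Lambda}-e^{-k^2\Lambda/8},\qquad z=\frac{(1+K\eta)t^2}{2NV}.$$
For small $\eta$ we have $z\le b(J+1)^2\Lambda$, so the subtracted term is at most $e^{-\Lambda}e^{-z}$. Since $\Lambda$ is large, the difference is at least $e^{-z}/\Lambda$.

Finally, $\eta t\le(J+1)h$. Thus $t\sqrt{1+K\eta}\le\delta+K_0h$ for a suitable $K_0\ge2J+4$. ∎

### B. The Cost of Ambiguity

The next lemma handles arbitrary recoding. Suppose that a link and some later stage $W\to Z$ each carry not much more than $a$ nats. Then it is very unlikely that the link is ambiguous while nearly $a$ nats pass through both.

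**Lemma 4.** *Let $U\to Y\to W\to Z$ be a Markov chain of finite random variables, where $U\to Y$ is $N$ uses of a $b$-regular channel $Q$. Let $E$ be as in (6). For real $a$ and $s>0$, let*
$$G=\{\iota(U;Y)\le a+s,\ \ \iota(W;Z)\le a+s,\ \ \iota(U;Z)\ge a-s\}.$$
*Then $\Pr\{E\cap G\}^2\le\zeta^2+e^{4s-r/b}$.*

*Proof.* Draw $U'$ from the conditional law of $U$ given $Y$, conditionally independently of $(U,W,Z)$. By the Markov property, $U$ and $U'$ are independent and identically distributed given $(Y,W,Z)$. Define $E'$ and $G'$ by evaluating the same functions at $U'$ in place of $U$. The Cauchy–Schwarz inequality gives
$$\begin{aligned}\Pr\{E\cap G\}^2&\le\mathbb E\big[\Pr\{E\cap G\mid Y,W,Z\}^2\big]=\Pr\{E\cap G\cap E'\cap G'\}\\&\le\Pr\{E,\ d(U,U')\le r\}+\Pr\{G\cap G',\ d(U,U')>r\}.\end{aligned}$$
The first term in the last line equals $\mathbb E[\mathbf 1_E\,\mu(U,Y)/P(Y)]$. By (6), it is at most $\zeta^2$.

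For the second term, the joint mass of $(u,u',y,w,z)$ is
$$P(u)P(u')\,\frac{Q^{\otimes N}(y|u)\,Q^{\otimes N}(y|u')}{P(y)}\,P(w|y)P(z|w).$$
On $G\cap G'$ we have the four inequalities
$$\sqrt{Q^{\otimes N}(y|u)Q^{\otimes N}(y|u')}\le e^{a+s}P(y),\qquad P(z|w)\le e^{a+s}P(z),$$
$$P(u)\le e^{s-a}P(u|z),\qquad P(u')\le e^{s-a}P(u'|z).$$
The joint mass there is thus at most
$$e^{4s}\,P(z)P(u|z)P(u'|z)\,\sqrt{Q^{\otimes N}(y|u)Q^{\otimes N}(y|u')}\;P(w|y).$$
Sum this expression over all $w$, and then over all $y$. When $d(u,u')>r$, (R1) bounds the sum of the square roots by $e^{-r/b}$. The remaining sum over $(u,u',z)$ is at most $1$. ∎

### C. Accumulation along the Line

Let $E_\ell$ be the ambiguity event of link $\ell$. These events are dependent, but their union still has a useful lower bound.

**Lemma 5.** *Let $\mathcal S$ be a set of links. Suppose that for each $\ell\in\mathcal S$ there is a set $T_\ell$ with $\Pr\{U_\ell\in T_\ell\}\ge\beta$ and $\Pr\{E_\ell\mid U_\ell=u\}\ge\varepsilon_\ell$ for all $u\in T_\ell$. Then*
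$$\Pr\Big\{\bigcup_{\ell\in\mathcal S}E_\ell\Big\}\ge\frac\beta2\min\Big\{\sum_{\ell\in\mathcal S}\varepsilon_\ell,\ \frac12\Big\}.$$

*Proof.* By decreasing the $\varepsilon_\ell$, we may assume that their sum $\sigma$ equals the displayed minimum. Use an independent uniform variable at each link to thin $E_\ell$ to a subevent $F_\ell$ with $\Pr\{F_\ell\mid U_\ell\}=\varepsilon_\ell\mathbf 1\{U_\ell\in T_\ell\}$.

For $\ell<\ell'$, the Markov property gives $\Pr\{F_\ell\cap F_{\ell'}\}\le\varepsilon_{\ell'}\Pr\{F_\ell\}$. By Bonferroni's inequality, the union of the $F_\ell$ has probability at least $(1-\sigma)\sum_\ell\Pr\{F_\ell\}\ge\beta\sigma/2$. ∎

Write $c_\ell=C(Q_\ell)$, $V_\ell=V(Q_\ell)$ and $c_*=\min_\ell c_\ell$. For real $R\le c_*$, define the increasing functions
$$\varphi_\ell(R)=\exp\Big(-\frac{N(c_\ell-R)^2}{2V_\ell}\Big),$$
and the two rates
$$R^-=\max\Big\{R\le c_*:\ \sum_{\ell}\varphi_\ell(R)\le\frac1{\Lambda\sqrt N}\Big\},$$
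$$R^+=\max\Big\{R\le c_*:\ \sum_{\ell}\varphi_\ell(R)-\max_\ell\varphi_\ell(R)\le\frac{\Lambda^7}{\sqrt N}\Big\}.$$
Since $V_\ell\le J^2/4$,
$$\varphi_\ell(R)\le\zeta\qquad\text{whenever}\qquad N(c_\ell-R)\ge J\tau.\tag{10}$$
Together with (2), this gives $c_*-J\sqrt\kappa\le R^-\le R^+\le c_*$.

**Theorem 6.** *For every $b\ge2$ there is a constant $K$ such that, for every line network of $L\ge2$ $b$-regular channels and all $M$ and $N$,*
$$C_L(M,N)\le\min\{\rho,\ R^++K\eta\sqrt\kappa\}.$$

*Proof.* The bound by $\rho$ was noted in Section II. If $\eta>\eta_0$, the other bound follows from $C_L(M,N)\le c_*$ by taking $K\ge J/\eta_0$. Assume therefore that $\eta\le\eta_0$.

Fix a recoding scheme and a law for $X$. Put $R=I(U_1;Y_L)/N$ and $\delta_\ell=N(c_\ell-R)$. By data processing,
$$I(X;Y_L)\le NR\le I(U_\ell;Y_\ell)\le Nc_\ell\qquad\text{for every }\ell .$$
Call link $\ell$ *critical* if $\delta_\ell\le J\tau$. If no link is critical, then $R\le R^+$ by (10) and (2). Otherwise, let $n$ be the last critical link, let $\mathcal S$ be the set of the other critical links, and put $Z=Y_n$.

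Set $s=r/(8b)$. Then
$$\frac s\tau=\frac{\eta^2}{8b\lambda^2\sqrt\kappa}\ge\frac{\kappa^{-1/4}}{8b\ln^2(1/\kappa)}.$$
The right side is large for small $\eta$, so we may assume that $s\ge2J\tau+4\Lambda$. In particular, $e^{4s-r/b}=e^{-4s}\le\zeta^2$.

Let $G_0$ be the event that all of the following hold:

- (a) $\iota(U_\ell;Y_\ell)\le NR+s$ for every critical $\ell$;
- (b) $\iota(U_\ell;Z)\ge\iota(U_1;Z)-2\Lambda$ for every $\ell\in\mathcal S$;
- (c) $\iota(U_1;Z)\ge NR-s/2$.

We bound the probability that each condition fails. Let $S_\ell$ be the sum (4) for link $\ell$. For critical $\ell$, (5) gives $S_\ell\le NR+2J\tau$ except with probability at most $\zeta$. By (3) and (4), $\iota(U_\ell;Y_\ell)\le S_\ell+2\Lambda$ except with probability at most $\zeta$. So (a) fails with probability at most $2L\zeta$.

For $\ell\le n$, the chain $U_1\to U_\ell\to Z$ gives
$$\mathbb E\,e^{\iota(U_1;Z)-\iota(U_\ell;Z)}=\mathbb E\,\frac{P(Z|U_1)}{P(Z|U_\ell)}\le1.\tag{11}$$
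By (3), condition (b) fails with probability at most $L\zeta$.

For (c), write
$$\iota(U_1;Z)-NR=[\iota(U_1;Z)-\iota(U_n;Z)]+[\iota(U_n;Y_n)-S_n]+[S_n-Nc_n]+\delta_n .$$
The positive parts of the first two brackets have mean at most $1$ each, by (3), (4) and (11). The positive part of the third has mean at most $J\sqrt N$, by the bound on the conditional variance of $S_n$. Thus $\mathbb E(\iota(U_1;Z)-NR)^+\le K\tau$.

Since $I(U_1;Z)\ge NR$, the negative part of $\iota(U_1;Z)-NR$ also has mean at most $K\tau$. By Markov's inequality, (c) fails with probability at most $K\tau/s$.

For $\ell\in\mathcal S$, apply Lemma 4 to $U_\ell\to Y_\ell\to U_n\to Y_n$ with $a=NR$. The event $G$ of that lemma contains $G_0$, so $\Pr\{E_\ell\cap G_0\}\le2\zeta$. Therefore
$$\Pr\Big\{\bigcup_{\ell\in\mathcal S}E_\ell\Big\}\le5L\zeta+\frac{K\tau}s\le K\lambda^2\eta^{-2}\sqrt\kappa.\tag{12}$$

We now bound the same probability from below. Put $R'=R-K_0h/N$ and $\sigma=\Lambda^{-1}\sum_{\ell\in\mathcal S}\varphi_\ell(R')$. Lemma 3 supplies the hypotheses of Lemma 5 with $\beta=\eta/K_0$ and $\varepsilon_\ell=\varphi_\ell(R')/\Lambda$. Comparing with (12) gives
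$$\min\{\sigma,1/2\}\le K\lambda^2\eta^{-3}\sqrt\kappa .$$
Since $\eta\ge\kappa^{1/8}$, the right side is at most $K\kappa^{1/8}\ln^2(1/\kappa)$, which is less than $1/2$. So the minimum equals $\sigma$.

Using $\lambda\le\Lambda$ and $1/\eta\le\Lambda$, we get $\sigma\le K\Lambda^{11/2}/\sqrt N$. Adding the non-critical links by (10), and using that $\Lambda$ is large, we obtain
$$\sum_{\ell\ne n}\varphi_\ell(R')\le\frac{K\Lambda^{13/2}}{\sqrt N}+L\zeta\le\frac{\Lambda^7}{\sqrt N}.$$
Hence $R'\le R^+$. Since $h/N=\eta\sqrt\kappa$, the theorem follows. ∎

The removal of one term in the definition of $R^+$ is necessary. Take $L=2$ and $Q_1=Q$, and let $Q_2$ be $Q$ in parallel with a noiseless channel on the output alphabet of $Q$. The relay can then forward $Y_1$ exactly. So $C_2(M,N)=C(Q)$ for every $N$ once $M$ is large enough, and there is no second-order loss.

## IV. Capacity Scalability

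### A. Decode-and-Forward

We use Feinstein's lemma in the following form (see [5, Theorem 1]). For any channel, input law, integer $m\ge1$ and $\gamma>0$, there is a code with $m$ codewords whose maximal error probability is at most $\Pr\{\iota\le\ln m+\gamma\}+e^{-\gamma}$. Here $\iota$ is the information density under that input law.

**Theorem 7.** *For every $b\ge2$ there is a constant $K$ such that, for every line network of $L\ge2$ $b$-regular channels and all $M$ and $N$, decode-and-forward gives*
$$C_L(M,N)\ge\min\{\rho,R^-\}-K\eta\sqrt\kappa .$$

*Proof.* If $\eta>\eta_0$, then $\kappa>\eta_0^8$ or $N<e^{1/\eta_0}$. In either case $\eta\sqrt\kappa$ is bounded below by a positive constant. The claim is then trivial for large $K$, because $R^-\le\ln b$.

Assume that $\eta\le\eta_0$. Put $R=\min\{\rho,R^-\}$ and $\delta_\ell=N(c_\ell-R)$. We may assume that $NR\ge3h$, since otherwise the claim is again trivial. Let $m=\lfloor e^{NR-2h}\rfloor$. Then $m\le|\mathcal A|^M$ and $\ln m\ge NR-3h$.

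On link $\ell$, apply Feinstein's lemma with $\gamma=2\Lambda\le h$, using independent inputs from a capacity-achieving law that attains $V_\ell$. By (1), the information density is a sum of $N$ independent terms, each with mean $c_\ell$ and variance $V_\ell$. We also have
$$\ln m+\gamma\le Nc_\ell-t,\qquad t=\delta_\ell+h.$$

If $\delta_\ell>J\tau$, Hoeffding's inequality bounds the tail probability by $\zeta$. Otherwise $K\sqrt\kappa\,t\le K(J+1)\Lambda\le h$, so $(1-K\sqrt\kappa)t^2\ge\delta_\ell^2$. Lemma 2 then bounds the tail probability by $\varphi_\ell(R)$. In both cases link $\ell$ has a code with $m$ codewords and maximal error probability at most $\varphi_\ell(R)+2\zeta$.

Let $X$ be uniform on $m$ batches, and let each relay decode and re-encode. By the union bound and (2), the end-to-end error probability is at most $3/(\Lambda\sqrt N)$. Since $\ln m\le N\ln b$, Fano's inequality and (2) give
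$$I(X;Y_L)\ge\ln m-\frac{3\sqrt N\ln b}{\Lambda}-\ln2\ge NR-Kh.\qquad∎$$

### B. Identical Channels

For identical links, $R^-$ and $R^+$ can be computed explicitly.

**Theorem 8.** *Consider a line network of $L\ge2$ copies of a DMC $Q$ with capacity $C$ and dispersion $V>0$. For all $M$ and $N$,*
$$C_L(M,N)=\min\Big\{\frac{M\ln|\mathcal A|}N,\ C-\sqrt{\frac{V\Lambda}{N}}\Big\}+O\Big(\frac{\ln\Lambda}{\sqrt{N\Lambda}}+\Big(\frac\Lambda N\Big)^{5/8}\Big),\tag{13}$$
*where $\Lambda=\ln(NL^2)$ and the implied constant depends only on $Q$. In particular, if $M\ln|\mathcal A|\ge NC$ and $N\to\infty$, the following hold.*

1. *When $\ln L=o(N)$,*
$$C_L(M,N)=C-(1+o(1))\sqrt{V\ln(NL^2)/N}.$$
2. *When $L\le N^d$ for a fixed $d$, with an implied constant depending on $Q$ and $d$,*
$$C_L(M,N)=C-\sqrt{\frac{V\ln(NL^2)}N}+O\Big(\frac{\ln\ln N}{\sqrt{N\ln N}}\Big).$$
3. *When $N=\lceil\alpha\ln L\rceil$ for a fixed $\alpha>0$,*
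$$C_L(M,N)=C-\sqrt{2V/\alpha}+O(\alpha^{-5/8})+o(1).$$

*Proof.* By Lemma 1, Theorems 6 and 7 apply. Solving the defining inequalities gives $R^\pm=C-\sqrt{Vx^\pm/N}$, where
$$x^-=\Lambda+2\ln\Lambda,\qquad x^+=\big(\ln(N(L-1)^2)-14\ln\Lambda\big)^+ .$$
Since $L/2\le L-1\le L$ and $\Lambda\ge\ln4$, both numbers equal $\Lambda+O(\ln\Lambda)$.

Formula (13) now follows from the inequalities
$$|\sqrt x-\sqrt\Lambda|\le\frac{|x-\Lambda|}{\sqrt\Lambda},\qquad \eta\sqrt\kappa\le\frac1{\sqrt{N\Lambda}}+\kappa^{5/8}.$$
The three cases follow by substitution. In the last one, $\Lambda/N\to2/\alpha$. ∎

The theorem also determines the inner blocklength needed for a prescribed small gap.

**Corollary 9.** *In the setting of Theorem 8, let $N_L(\epsilon)$ be the least $N$ such that $C_L(M,N)\ge C-\epsilon$ for some $M$. As $\epsilon\to0$, uniformly in $L\ge2$,*
$$N_L(\epsilon)=(1+o(1))\,\frac{2V}{\epsilon^2}\ln\frac L\epsilon .$$

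*Proof.* Put $N^*=2V\epsilon^{-2}\ln(L/\epsilon)$. Uniformly over $L\ge2$ and $N\in[N^*/4,2N^*]$, we have $\Lambda=(2+o(1))\ln(L/\epsilon)$ and $\kappa=O(\epsilon^2)$. On this range, (13) gives
$$\max_MC_L(M,N)=C-(1+o(1))\,\epsilon\sqrt{N^*/N}.\tag{14}$$
Fix $\theta\in(0,1/2)$. For small $\epsilon$, (14) shows that $N=\lceil(1+\theta)N^*\rceil$ suffices.

Suppose that some $N\le(1-\theta)N^*$ sufficed. Then every multiple of $N$ would suffice, by running independent copies of the scheme within one larger batch. One such multiple lies in $[N^*/4,(1-\theta)N^*]$, which contradicts (14) for small $\epsilon$. ∎

### C. Different Channels

For a general network of $b$-regular channels, let $R^\circ\le c_*$ be the unique solution of
$$\sum_{\ell=1}^L\exp\Big(-\frac{N(c_\ell-R^\circ)^2}{2V_\ell}\Big)=\frac1{\sqrt N}.$$
It exists because the left side increases continuously from $0$ to at least $1$ on $(-\infty,c_*]$. It satisfies $R^-\le R^\circ\le R^+$.

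**Theorem 10.** *Fix $b$ and $d$. Consider line networks of $2\le L\le N^d$ $b$-regular channels in which every channel that occurs does so at least twice. As $N\to\infty$, uniformly over these networks and over $M$,*
$$C_L(M,N)=\min\{\rho,R^\circ\}+O\Big(\frac{\ln\ln N}{\sqrt{N\ln N}}\Big),$$
*where the implied constant depends only on $b$ and $d$.*

*Proof.* Here $\Lambda=\Theta(\ln N)$ and $\eta\sqrt\kappa=O(1/\sqrt{N\ln N})$. By Theorems 6 and 7, it suffices to bound $R^+-R^-$.

The largest of the terms $\varphi_\ell(R^+)$ occurs at least twice. For large $N$, therefore,
$$\sum_\ell\varphi_\ell(R^+)\le2\Lambda^7/\sqrt N\le N^{-1/4}.$$
It follows that $c_\ell-R^+\ge\sqrt{V_\ell\ln N/(2N)}$ for every $\ell$. Since $V_\ell\le J^2/4$, for $x\ge0$ we get
$$\varphi_\ell(R^+-x)\le\varphi_\ell(R^+)\,e^{-Nx(c_\ell-R^+)/V_\ell}\le\varphi_\ell(R^+)\,e^{-x\sqrt{N\ln N}/J}.$$
Take $x=J\ln(2\Lambda^8)/\sqrt{N\ln N}$. Then $\sum_\ell\varphi_\ell(R^+-x)\le1/(\Lambda\sqrt N)$, so $R^-\ge R^+-x$. ∎

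## V. Concluding Remarks

For identical links of positive dispersion and sufficiently large batches, we have determined the second-order term in the capacity of batched codes throughout the range $L\ge2$, $\ln L=o(N)$. In this range, no recoding scheme improves on decode-and-forward at second order.

Our results do not cover channels of zero dispersion. For different links, the bounds need not match when a single link dominates $\sum_\ell\varphi_\ell$. The example after Theorem 6 shows that sufficiently good later links can then remove the loss altogether. It would be interesting to know how good those links must be.
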